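# COUNTING GREEDY SOLUTIONS IN SERIES-PARALLEL NETWORKS WITH UNIT CAPACITIES

Claude

*Autonomous unpublished manuscript*

We ask how many greedy solutions of the optimal cost flow problem are needed when the edge costs move along a line. For polymatroids the number is at most quadratic. For series-parallel networks with $m$ edges and unit capacities we show that the worst case is not polynomial: it lies between $m^{\Omega(\log\log m/\log\log\log m)}$ and $m^{O(\log\log m)}$. The upper bound extends to acyclic networks of fixed treewidth with polynomially bounded integer capacities.

## 1. Introduction

Let $G=(V,E)$ be an acyclic directed graph with source $s$, sink $t$ and $m$ edges. Parallel edges are allowed. Each edge $e$ has an integer capacity $b_e\ge 0$ and a cost

$$c_e(\lambda)=c_e+\lambda d_e,\qquad 0\le\lambda\le 1,$$

which is positive on this interval. The real numbers $c_e,d_e$ are otherwise unrestricted. Write $P$ for the set of paths from $s$ to $t$, and $c_p(\lambda)$ for the sum of the edge costs on $p\in P$. The optimal flow problem is

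$$\begin{aligned}&\max \sum_{p\in P} c_p(\lambda)\,x_p,\\ &\text{subject to } \sum_{p\ni e} x_p\le b_e \quad \text{for all } e\in E,\\ &\qquad x_p\ge 0,\ \text{integer.}\end{aligned}\tag{1}$$

Its optimal value is a convex, piecewise linear function of $\lambda$. We call the number of linear pieces the *number of pieces of* (1). It is the least size of a set of solutions which contains an optimum for every $\lambda$.

Series-parallel networks are built from single edges by two operations. Parallel composition glues two networks together at their sources and at their sinks. Series composition glues the sink of one network to the source of the other. On these networks (1) is solved by the greedy algorithm, which repeatedly saturates a path of largest cost (Bein, Brucker and Tamir [2]). So the number of pieces is the number of greedy solutions needed to cover the interval.

Bein and Brucker [1] distinguished two reasons for the success of greedy. For trees the feasible set of (1) is a polymatroid. For series-parallel networks it need not be one, even if all capacities are 1, and greedy succeeds because the path costs lie in the subspace generated by edge costs. On a polymatroid the greedy solution depends only on the order of the costs (Edmonds [7]), so trees give $O(m^2)$ pieces. This raises the question whether the second reason also keeps the number of greedy solutions small.

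Let $N(m)$ be the largest number of pieces of (1) for series-parallel networks with at most $m$ edges and unit capacities. We will show that

$$m^{\Omega(\log\log m/\log\log\log m)}\le N(m)\le m^{O(\log\log m)}.\tag{2}$$

Thus $N(m)$ exceeds every polynomial, and its exponent is $(\log\log m)^{1+o(1)}$. All logarithms have base 2.

Carstensen [5] and Ruhe [15] gave general networks with large capacities and exponentially many pieces. For a single shortest path the worst case is $m^{\Theta(\log m)}$. The upper bound is due to Gusfield [10], and the lower bound to Carstensen [4] and Mulmuley and Shah [12]. Gajjar and Radhakrishnan [9] extended the lower bound to planar graphs. In series-parallel graphs a single path gives only linearly many pieces (Correa et al. [6]). Fernández-Baca and Slutzki [8] proved polynomial bounds at bounded treewidth for problems whose dynamic programs have boundedly many states. Problem (1) is not of this kind, since the flow through a subnetwork is unbounded. Gusfield's halving argument, applied to the dynamic program over these flow values, gives $N(m)\le m^{O(\log m)}$. We know of no better upper bound in the literature, and of no superpolynomial lower bound for $N(m)$.

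The lower bound in (2) is derived in the next section, by computing sawtooth functions with the two list operations of [1]. The upper bound is proved in Section 3, for acyclic networks of any fixed treewidth and with an explicit dependence on the capacities.

## 2. Constructions creating pieces

In this section all capacities are 1. Costs are affine in $\lambda$ and may have any sign until the proof of Theorem 1.

We define *balanced* networks together with their *lists*. A list is a nonincreasing sequence, and its length is the *width* of the network.

(i) A single edge is balanced. Its list consists of its cost.

(ii) The parallel composition of two balanced networks is balanced. Its list is obtained by merging the two lists.

(iii) The series composition of two balanced networks of equal width is balanced. Its list is the termwise sum of the two lists.

The width is at most the number of edges. The entry in any fixed position is a continuous function of $\lambda$, and hence is bounded on $[0,1]$. The following lemma restates the decomposition tree algorithm of [1, 2].

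**Lemma 1.** *The sum of the first $k$ entries of the list is the largest cost $g(k)$ of a flow of value $k$.*

**Proof.** We use induction. In a series composition $g=g_1+g_2$. In a parallel composition $g(k)$ is the maximum of $g_1(k_1)+g_2(k_2)$ over $k_1+k_2=k$. Since both lists are nonincreasing, this is the sum of the $k$ largest of their entries. □

For each network choose $\pi:V\to\mathbb R$ strictly increasing along edges, with $\pi(s)=0$ and $\pi(t)=1$. For $e=(u,v)$ put $\delta_e=\pi(v)-\pi(u)>0$. The following operations are immediate from the definition and Lemma 1.

- Multiplying all costs by $\alpha$ multiplies the list by $\alpha$, and reverses it if $\alpha<0$.
- Adding $\gamma\delta_e$ to the cost of every edge $e$ adds $\gamma$ to every entry. Here $\gamma$ may be affine in $\lambda$.
- A bundle of parallel edges, put in series, adds any nonincreasing list of constants.
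- An edge put in parallel inserts any constant. With very large or very small constants we can *pad* the list at either end.
- Replacing every edge by $\rho$ parallel copies repeats every entry $\rho$ times.

Let $\mathcal R(m,\omega)$ be the set of functions on $[0,1]$ which occur as the middle entry of a balanced network with at most $m$ edges and odd width at most $\omega$. For a closed interval $J$, let $\langle y\rangle_J$ be the point of $J$ nearest to $y$.

**Lemma 2.** *Let $\varphi,\varphi_1,\dots,\varphi_r\in\mathcal R(m,\omega)$.*

(a) *$\alpha\varphi+\beta\in\mathcal R(m,\omega)$ for all real $\alpha,\beta$.*

(b) *$\varphi_1+\dots+\varphi_r\in\mathcal R(2rm,\omega)$.*

(c) *For each integer $\ell\ge1$ there is a balanced network with at most $2m+\ell+1$ edges and width at most $\omega+\ell+1$ whose list contains*

$$\langle\varphi\rangle_{[\ell-1,\ell]},\ \dots,\ \langle\varphi\rangle_{[1,2]},\ \langle\varphi\rangle_{[0,1]}$$

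*in fixed consecutive positions. In particular $\langle\varphi\rangle_{[0,1]}\in\mathcal R(2m+2,\omega+2)$.*

**Proof.** Part (a) follows from the first two operations. For (b), pad the lists symmetrically to the largest of their widths and compose in series.

For (c), add the list $(M,\dots,M,0,-M,\dots,-M)$ with $M$ large, and then insert $0,1,\dots,\ell$. The $\ell+2$ central entries of the result are $\max\{\varphi,\ell\}$, the displayed entries, and $\min\{\varphi,0\}$. □

For a positive integer $\nu$ consider the sawtooth function

$$T_\nu(y)=\operatorname{dist}(\nu y,2\mathbb Z).$$

It maps $[0,1]$ onto itself with $\nu$ linear pieces, and $T_\mu\circ T_\nu=T_{\mu\nu}$. Composing such functions to create many pieces is a familiar device; see Telgarsky [16].

If $\varphi\in\mathcal R(m,\omega)$ takes values in $[0,1]$, Lemma 2 gives

$$T_2\circ\varphi=2\langle2\varphi\rangle_{[0,1]}-2\varphi\in\mathcal R(16m,\omega+2).$$

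Starting from a single edge of cost $\lambda$ we get

$$T_{2^n}\in\mathcal R(16^n,\,2n+1).\tag{3}$$

These networks are narrow, but they yield only polynomially many pieces. To do better we let one network process many inputs at once, as is also done in the constructions for shortest paths in [4, 12]. The next lemma provides this, and the one after it collects the results in a single entry.

**Lemma 3.** *Let $\Gamma$ be balanced of width $\omega$. For each edge $e$ of $\Gamma$ let $H_e$ be balanced with list $(y_{e,1},\dots,y_{e,q})$, and let $\gamma_{e,1},\dots,\gamma_{e,q}$ be constants. Replace $e$ by $H_e$ in series with a bundle of $q$ edges with costs $\gamma_{e,k}-kM\delta_e$, $k=1,\dots,q$.*

*For all large $M$, the list of the resulting balanced network consists of $q$ blocks of length $\omega$. Block $k$ is the list of $\Gamma$ under the costs $y_{e,k}+\gamma_{e,k}$, with $kM$ subtracted from every entry.*

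**Proof.** We prove the assertion for every subnetwork in the construction of $\Gamma$, with $kM$ replaced by $kM\Delta$. Here $\Delta>0$ is the difference of $\pi$ between the terminals of the subnetwork.

For a single edge it holds because the costs in the bundle decrease with $k$ when $M$ is large. In a series composition the blocks have equal lengths and the values of $\Delta$ add. In a parallel composition both parts have the same $\Delta$. For large $M$, every entry of either block $k$ then exceeds every entry of either block $k+1$. So the lists are merged block by block. □

**Lemma 4.** *Let a balanced network with $m$ edges and width $\omega$ have the entries $X_1,\dots,X_r$ in positions $p_1<\dots<p_r$. For any constants $\theta_0<\dots<\theta_r$,*

$$\sum_{i=1}^r\langle X_i\rangle_{[\theta_{i-1},\theta_i]}\in\mathcal R(m+\omega+1,\,2\omega+1).$$

**Proof.** Put $p_0=0$ and $p_{r+1}=\omega+1$. For $i=0,\dots,r$ insert $\theta_i$ with multiplicity $p_{i+1}-p_i$. This inserts $\omega+1$ constants, so the new middle entry $Y$ lies in $[\theta_0,\theta_r]$.

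Let $\theta_{i-1}<y<\theta_i$. Exactly $\omega+1-p_i$ inserted constants exceed $y$. Hence $Y>y$ if and only if at least $p_i$ old entries exceed $y$, that is, if and only if $X_i>y$. Integration over $y$ gives

$$Y-\theta_0=\sum_{i=1}^r\bigl(\langle X_i\rangle_{[\theta_{i-1},\theta_i]}-\theta_{i-1}\bigr).$$

Now apply Lemma 2(a). □

The main step uses two networks for the same function $T_\nu$. One should have few edges, while the other should be narrow.

**Lemma 5.** *There is an absolute constant $C_0$ with the following property. Let $\mu$ be even, let $W\ge1$ be an integer, and suppose that*

$$T_\mu\in\mathcal R(m_1,\omega_1),\qquad T_\nu\in\mathcal R(m_2,\omega_2)\cap\mathcal R(m_3,\omega_3).$$

*Then*

$$T_{2W\mu\nu}\in\mathcal R\Bigl(C_0\bigl(m_1(m_2+W)+W\omega_1m_3\bigr),\ C_0\,\omega_1(\omega_2+W\omega_3)\Bigr).\tag{4}$$

**Proof.** Let $F$ equal $T_\mu$ on $[0,1]$ and $0$ elsewhere, and put $u=2WT_\nu(\lambda)$. Since $\mu$ is even, $T_\mu$ has period 1 and vanishes at the integers. Thus

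$$T_{2W\mu\nu}(\lambda)=T_\mu(u)=\sum_{j=0}^{W-1}F(u-2j)+\sum_{j=0}^{W-1}F(u-1-2j).\tag{5}$$

We construct the first sum. The second is obtained in the same way from $u-1$.

*Step 1: Evaluating all terms.* Let $\Gamma$ be a network for $T_\mu$ with at most $m_1$ edges, whose width we may take to be $\omega_1$. Write its costs as $c_e+d_ez$, where $z\in[0,1]$ is its parameter. Choose $\kappa>0$ with $d_e+\kappa\delta_e>0$ for all $e$. For $\varepsilon\in\{0,1\}$ put

$$d_e^\varepsilon=\varepsilon d_e+\kappa\delta_e>0.$$

Under the costs $\varepsilon c_e+d_e^\varepsilon z$, the middle entry of $\Gamma$ is $\varepsilon F(z)+\kappa z$.

Apply Lemma 2(c) to $u\in\mathcal R(m_2,\omega_2)$ with $\ell=2W$. We obtain a network $H$ with at most $3(m_2+W)$ edges and width at most $3(\omega_2+W)$. For some $k_0$ and all $0\le i<2W$, its entry in position $k_0-i$ is $i+z_i$, where $z_i=\langle u-i\rangle_{[0,1]}$.

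Now apply Lemma 3. Let $H_e$ be $H$ with its costs multiplied by $d_e^\varepsilon$. Let $\gamma_{e,k_0-i}=\varepsilon c_e-i\,d_e^\varepsilon$ for $0\le i<2W$, and let the other constants be $0$. Use the same $M$ for both values of $\varepsilon$.

The resulting network $G^\varepsilon$ has at most $6m_1(m_2+W)$ edges and width at most $3\omega_1(\omega_2+W)$. Because $F(z_i)=F(u-i)$, the middle entry of its block $k_0-2j$ is

$$Z_j^\varepsilon=\varepsilon F(u-2j)+\kappa z_{2j}-(k_0-2j)M,\qquad 0\le j<W.$$

The positions of these entries decrease with $j$. They lie within a run of $\rho=2W\omega_1$ consecutive positions.

*Step 2: Selecting the nonzero term.* Choose $A>0$ with $|Z_j^\varepsilon|\le A/2$ for all $j,\varepsilon,\lambda$. Take a network for $-Au\in\mathcal R(m_3,\omega_3)$ and replace every edge by $\rho$ copies. This gives at most $\rho m_3$ edges, width at most $\rho\omega_3$, and a run of $\rho$ entries equal to $-Au$.

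Pad this network and $G^\varepsilon$ so that their widths agree and the two runs occupy the same positions. The common width is at most the sum of the old widths. The series composition contains the entries

$$X_j^\varepsilon=Z_j^\varepsilon-Au.$$

The intervals

$$J_j=\bigl[-A(2j+\tfrac32),\,-A(2j-\tfrac12)\bigr]$$

abut and decrease with $j$, as do the positions of the $X_j^\varepsilon$. So Lemma 4 gives a network for

$$S^\varepsilon=\sum_{j=0}^{W-1}\langle X_j^\varepsilon\rangle_{J_j}.$$

If $2j\le u\le2j+1$, then $X_j^0$ and $X_j^1$ both lie in $J_j$, and their difference is $F(u-2j)$. Otherwise $F(u-2j)=0$ and $X_j^0=X_j^1$. Therefore $S^1-S^0$ is the first sum in (5).

Up to absolute constant factors, the network for $S^\varepsilon$ satisfies both bounds in (4). By Lemma 2(a) and (b), so does the signed sum of the four functions which make up (5). □

Plain composition would give $T_{\mu\nu}$ with about $m_1m_2$ edges. Lemma 5 gains a further factor $2W$ at the price of width. We now iterate it, keeping a whole range of networks for each function, from small and wide to large and narrow. Put

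$$Q_k=2^{2^k},\qquad n_k=(k+4)2^{k-1}-1.$$

Then $n_0=1$ and $n_{k+1}=2n_k+2^k+1$. Fix an integer $a\ge2$ with $D:=2^a\ge3C_0$.

**Lemma 6.** *Let $K\ge0$ be an integer and $L=\lceil\log(K+4)\rceil$. Put*

$$\alpha_r=a+L+3+2^{r+1},\qquad \beta_r=a+2+L-r.$$

*Then for $0\le k\le K$ and $0\le r\le L$,*

$$T_{2^{n_k}}\in\mathcal R\bigl(Q_k^{\alpha_r}/D,\ Q_k^{\beta_r}/D\bigr).$$

**Proof.** Note that $D\le Q_k^a$. For $r=L$ the assertion follows from (3), since

$$16^{n_k}\le Q_k^{2(k+4)}\le Q_k^{2^{L+1}},\qquad 2n_k+1\le(k+4)2^k\le Q_k^2.$$

For $k=0$ it follows from $T_2\in\mathcal R(16,3)$.

Now let $r<L$ and $k<K$, assume the assertion for $k$, and write $Q=Q_k$. Apply Lemma 5 with $\mu=\nu=2^{n_k}$, $W=Q$ and

$$m_1=m_2=\frac{Q^{\alpha_r}}D,\qquad \omega_1=\omega_2=\frac{Q^{\beta_r}}D,\qquad m_3=\frac{Q^{\alpha_{r+1}}}D,\qquad \omega_3=\frac{Q^{\beta_r-1}}D.$$

We have $2W\mu\nu=2^{n_{k+1}}$ and $W\le m_2$. Moreover

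$$2\alpha_r-\alpha_{r+1}=a+L+3\ge1+\beta_r.$$

Hence the number of edges is at most $3C_0Q^{2\alpha_r}/D^2$, and the width is at most $2C_0Q^{2\beta_r}/D^2$. Since $Q^2=Q_{k+1}$ and $D\ge3C_0$, the assertion holds for $k+1$. □

**Theorem 1.** *For all large $m$ there is a series-parallel network with at most $m$ edges, unit capacities and no parallel edges, for which* (1) *has $m^{\Omega(\log\log m/\log\log\log m)}$ pieces.*

**Proof.** Take $k=K$ and $r=0$ in Lemma 6, and let $p$ be the middle position of the list. By Lemma 1,

$$T_{2^{n_K}}=g(p)-g(p-1).$$

The left side has $2^{n_K}-1$ breakpoints in $(0,1)$. So for some $q\in\{p-1,p\}$ with $q\ge1$, the function $g(q)$ has at least $2^{n_K-1}\ge2^{K2^{K-1}}$ pieces.

Put $q$ parallel edges of cost $0$ in series with the network, and subdivide every edge, splitting its cost. The number of edges grows by a factor of at most $4\le D$. It is therefore at most $2^{2^K(a+L+5)}$.

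Now add $M\delta_e$ to the cost of each edge $e$ of the new network. For large $M$ all costs are positive and every optimal flow has value $q$. The optimal value of (1) is then $g(q)+qM$.

Finally let $K$ be the largest integer with $2^K(a+L+5)\le\log m$. Then $K=\Theta(\log\log m)$ and $2^K=\Omega(\log m/\log K)$. The number of pieces is $m^{\Omega(K/\log K)}$. □

## 3. Scaling aspects

Let $G$ be an acyclic network with $m$ edges and integer capacities at most $U$, whose underlying undirected graph has treewidth at most $k$. We delete edges of capacity $0$ and add an edge $(t,s)$ of cost $0$ and capacity $mU$. Then (1) becomes the problem of finding an integer circulation of largest cost. From now on $E$ denotes the new edge set.

The *boundary* of $X\subseteq E$ is the set of vertices incident both with $X$ and with $E\setminus X$. We need a *hierarchy* of edge sets. This is a binary tree with root $E$, whose leaves are single edges, and in which each other set is the disjoint union of its two children. We require depth $h=O(\log m)$ and boundaries of at most $w=3k+6$ vertices.

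Such a hierarchy exists. A graph with $n$ vertices and treewidth at most $k+1$ has a rooted binary tree decomposition of depth $O(\log n)$ with bags of at most $3k+6$ vertices (Bodlaender and Hagerup [3]). Assign each edge to a bag containing its ends. Split the edges of a subtree into those of its top bag and the rest, and split the rest between the two subtrees. Halve the edges of a single bag repeatedly, and discard empty sets. Each set obtained has its boundary inside one bag.

For an integer vector $x$ defined on at least the edges of $X$, let $\partial_Xx\in\mathbb Z^V$ be its net outflow along the edges of $X$. We call $x\in\mathbb Z^X$ a *flow on $X$* if $\partial_Xx$ vanishes outside the boundary of $X$. Its restriction to a descendant of $X$ is again a flow. Throughout, $\|\cdot\|$ is the maximum norm.

We approximate flows on grids which become finer further down the hierarchy. For $j\in\mathbb Z$ put $[j]=2^{\max\{j,0\}}$. Let $L(X,j)$ be the group of flows $x$ on $X$ such that

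$$\partial_Yx\equiv0\pmod{[j-2a]}\tag{6}$$

for every descendant $Y$ of $X$ at distance $a\ge0$. Clearly $L(X,j+1)\subseteq L(X,j)$.

A *subproblem* is a triple $(X,j,\tau)$ such that some $x\in L(X,j)$ has $\partial_Xx=\tau$. These $x$ are its feasible vectors, and they may violate the capacities. Put $v_e(x)=\operatorname{dist}(x_e,[0,b_e])$ and fix an order of the edges. The *solution* of the subproblem at $\lambda$ is the feasible $x$ which lexicographically maximizes

$$\Psi(x)=\Bigl(-v(x),\ \sum_{e\in X}c_e(\lambda)x_e,\ x\Bigr).$$

A lexicographically least $v(x)$ exists. It does not depend on $\lambda$, and only finitely many $x$ attain it. So the solution exists and is unique. We record three of its properties.

(i) The values of $\lambda$ at which a given vector is the solution form an interval, possibly a single point. Indeed, they are described by finitely many linear inequalities, some of them strict.

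(ii) If $x$ solves $(X,j,\tau)$ and $Y$ is a descendant at distance $a$, then $x|_Y$ solves $(Y,j-2a,\partial_Yx)$. Otherwise we could exchange $x|_Y$ for the better vector, which preserves (6) and increases $\Psi$.

(iii) The solution of $(E,0,0)$ is an optimal circulation, because the zero flow has $v=0$.

The next lemma is a proximity result of the kind used in scaling algorithms (Hochbaum and Shanthikumar [11]). Its proof uses Olson's theorem [13]: if $q_1,\dots,q_r$ are powers of one prime, then any sequence of more than $\sum(q_i-1)$ elements of $\bigoplus\mathbb Z/q_i\mathbb Z$ has a nonempty subsequence with sum zero. The use of this theorem for proximity is due to Paat, Weismantel and Weltge [14].

**Lemma 7.** *Let $x$ and $z$ solve $(X,j,\tau)$ and $(X,j',\tau')$ at the same $\lambda$, where $j\le j'$. Then for every descendant $Y$ of $X$,*

$$\|\partial_Yx-\partial_Yz\|\le w\bigl(\|\tau-\tau'\|+2^{j'}\bigr).$$

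**Proof.** Decompose $x-z$ into simple paths and cycles, each carrying one unit and traversing edges in the direction given by the signs of $x-z$. This can be done with $\frac12\sum_u|\tau_u-\tau'_u|\le w\|\tau-\tau'\|$ paths. Each path or cycle contributes at most 1 in absolute value to each coordinate of $\partial_Y(x-z)$. So it suffices to show that there are at most $w2^{j'}$ cycles.

To each cycle associate its residues in the congruences (6) defining $L(X,j')$, for all proper descendants of $X$. There are at most $2^a$ descendants at distance $a$, each with at most $w$ boundary vertices. The sum in Olson's theorem is thus at most

$$\sum_{a\ge1}2^a\,w\,([j'-2a]-1)\le w\,2^{j'}\sum_{a\ge1}2^{-a}=w2^{j'}.$$

If there were more cycles, some nonempty family of them would have a sum $y\in L(X,j')$. Here $y\ne0$, since the signs agree, and $\partial_Xy=0$. Then $x-y$ and $z+y$ are feasible for the first and second subproblem respectively.

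For each edge, $x_e-y_e$ and $z_e+y_e$ lie between $x_e$ and $z_e$ and have the same sum as these. Convexity of $v_e$ gives

$$\Psi(x-y)+\Psi(z+y)\ge\Psi(x)+\Psi(z).$$

This contradicts $\Psi(x-y)<\Psi(x)$ and $\Psi(z+y)<\Psi(z)$. □

For every subproblem $(X,j,\tau)$ we fix a *coarsening* $(X,j+1,\tau')$ with

$$\|\tau-\tau'\|\le2^j.\tag{7}$$

For $j<0$ take $\tau'=\tau$. For $j\ge0$, the entries of $\tau$ sum to zero on each connected component of $X$. So an even number of them, in each component, are odd multiples of $2^j$. Raise half of these by $2^j$ and lower the others by $2^j$. Routing $\tau'$ along a spanning forest gives a flow divisible by $2^{j+1}$, so that $(X,j+1,\tau')$ is a subproblem.

For a nonempty interval $I\subseteq[0,1]$ we define a directed graph $D_I$ on the subproblems. From $\sigma=(X,j,\tau)$ there is an arc to its coarsening. There is also an arc to $(Y,j-2,\partial_Yx)$ whenever $Y$ is a child of $X$ and $x$ solves $\sigma$ at some $\lambda\in I$. Note that $I'\subseteq I$ implies $D_{I'}\subseteq D_I$.

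Let $S_n(\sigma,I)$ be the set of subproblems reached from $\sigma$ by paths of exactly $n$ arcs in $D_I$. We call $\sigma$ *$n$-stable on $I$* if each member of $S_n(\sigma,I)$ has the same solution throughout $I$. Put $C=4(48w)^w$.

**Lemma 8.** *If $\sigma$ is $n$-stable on $I$ and $1\le l\le n$, then $|S_l(\sigma,I)|\le C^n$.*

**Proof.** Let $\sigma=(X,j,\tau)$ and $R=2^{j+n}$. The $n$-fold coarsening of $\sigma$ has one solution $z$ on all of $I$. By (7) we have $\|\tau-\partial_Xz\|\le R$.

A path with $a$ arcs to children and $b$ arcs to coarsenings, where $a+b\le n$, ends in a subproblem $(Y,j-2a+b,\eta)$. Here $Y$ has distance $a$ from $X$. We claim that

$$\|\eta-\partial_Yz\|\le(2w)^{a+b}R.\tag{8}$$

We use induction along the path. A coarsening changes $\eta$ by at most $R$, which preserves the claim. For an arc to a child, note that by (ii) the vector $z|_Y$ solves $(Y,j+n-2a,\partial_Yz)$ at every $\lambda\in I$. Lemma 7 bounds the new distance by

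$$w\bigl((2w)^{a+b}R+R\bigr)\le(2w)^{a+b+1}R.$$

This proves (8).

Now let $a+b=l$. There are at most $2^{n+1}\le4^n$ choices for $Y$, and $Y$ determines $a$ and $b$. The vector $\eta$ is supported on at most $w$ vertices. Its entries are multiples of $[j-2a+b]\ge2^{j-2n}$. By (8) each entry has at most

$$2(2w)^n2^{3n}+1\le(48w)^n$$

possible values. □

The bound in Lemma 8 depends only on $n$ and $w$, and not on the size of the network. This permits a halving argument in the manner of Gusfield [10], applied to depth and scale together.

**Lemma 9.** *Let $n$ be a power of 2. If $\sigma$ is $n$-stable on $I$, then $\sigma$ has at most $f(n)=C^{n(\log n+2)}$ different solutions on $I$.*

**Proof.** Let $n=1$. If the edge set of $\sigma$ is a leaf, there is only one feasible vector. Otherwise, by (ii), each solution of $\sigma$ is composed of the solutions of two members of $S_1(\sigma,I)$. These are constant on $I$, so Lemma 8 leaves at most $C^2$ possibilities.

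Assume the lemma for $n$, and let $\sigma$ be $2n$-stable on $I$. The set $S_n(\sigma,I)$ has at most $C^{2n}$ members, and each of them is $n$-stable on $I$. By (i) and the induction hypothesis, each member divides $I$ into at most $f(n)$ intervals on which its solution is constant. The common refinement of these partitions has at most $C^{2n}f(n)$ intervals.

On each such interval $I'$ the subproblem $\sigma$ is $n$-stable, because $S_n(\sigma,I')\subseteq S_n(\sigma,I)$. Hence $\sigma$ has at most

$$C^{2n}f(n)^2=f(2n)$$

solutions on $I$. □

**Theorem 2.** *For every $k$ there is a constant $A_k$ with the following property. For an acyclic network of treewidth at most $k$, with $m$ edges and integer capacities at most $U$, where $mU\ge4$, problem* (1) *has at most $(mU)^{A_k\log\log(mU)}$ pieces.*

**Proof.** First consider a subproblem $(X,j,\tau)$ with $j\ge2h+\log(2mU)$. By (6), applied to the leaves, every feasible $x_e$ is a multiple of $q=2^{j-2h}$, and $1\le b_e<q$.

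In this situation $v_e(x)$ determines $x_e$. If $v_e(x)=0$ then $x_e=0$. Otherwise $x_e$ is $-v_e(x)$ or $b_e+v_e(x)$, and these cannot both be multiples of $q$. Since the least $v(x)$ does not depend on $\lambda$, neither does the solution.

Let $n$ be the least power of 2 with $n\ge5h+\log(2mU)$. A path of $n$ arcs from $(E,0,0)$ contains at most $h$ arcs to children. It therefore ends in a subproblem with

$$j\ge n-3h\ge2h+\log(2mU).$$

Thus $(E,0,0)$ is $n$-stable on $[0,1]$. By (iii) and Lemma 9, at most $C^{n(\log n+2)}$ circulations suffice to provide an optimum for every $\lambda$. Finally, for fixed $k$ the number $C$ is constant and $n=O(\log(mU))$. □

Series-parallel networks are acyclic and have treewidth at most 2. So Theorems 1 and 2 together give (2).

## 4. Concluding remarks

The two explanations of greedy behaviour in [1] lead to different parametric behaviour, and unit capacities already show the difference. Trees need $O(m^2)$ greedy solutions along a line of objective functions, whereas series-parallel networks may need more than any polynomial. On the other hand, at fixed treewidth and with polynomially bounded capacities the number stays at $m^{O(\log\log m)}$. This is far below the $m^{\Omega(\log m)}$ pieces of a single path in a planar graph [9].

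We have not closed the gap of a factor $\log\log\log m$ between the exponents in (2). In the lower bound this factor is the number $L$ of different widths kept in Lemma 6. We also do not know whether a bound like Theorem 2 holds when the costs depend on two or more parameters. The proof of Lemma 9 uses the fact that partitions of a line have a small common refinement.

## References

[1] W.W. Bein and P. Brucker, Greedy concepts for network flow problems, Discrete Appl. Math. 15 (1986) 135–144.

[2] W.W. Bein, P. Brucker and A. Tamir, Minimum cost flow algorithms for series-parallel networks, Discrete Appl. Math. 10 (1985) 117–124.

[3] H.L. Bodlaender and T. Hagerup, Parallel algorithms with optimal speedup for bounded treewidth, SIAM J. Comput. 27 (1998) 1725–1746.

[4] P.J. Carstensen, The complexity of some problems in parametric linear and combinatorial programming, Ph.D. thesis, University of Michigan, 1983.

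[5] P.J. Carstensen, Complexity of some parametric integer and network programming problems, Math. Programming 26 (1983) 64–75.

[6] J. Correa, T. Harks, V.J.C. Kreuzen and J. Matuschke, Fare evasion in transit networks, Operations Research 65 (2017) 165–183.

[7] J. Edmonds, Submodular functions, matroids, and certain polyhedra, in: R. Guy et al., eds., Combinatorial Structures and their Applications (Gordon and Breach, New York, 1970) 69–87.

[8] D. Fernández-Baca and G. Slutzki, Parametric problems on graphs of bounded tree-width, J. Algorithms 16 (1994) 408–430.

[9] K. Gajjar and J. Radhakrishnan, Parametric shortest paths in planar graphs, in: Proc. 60th IEEE Symp. Foundations of Computer Science (2019); arXiv:1811.05115.

[10] D. Gusfield, Sensitivity analysis for combinatorial optimization, Ph.D. thesis, University of California, Berkeley, 1980.

[11] D.S. Hochbaum and J.G. Shanthikumar, Convex separable optimization is not much harder than linear optimization, J. ACM 37 (1990) 843–862.

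[12] K. Mulmuley and P. Shah, A lower bound for the shortest path problem, J. Comput. System Sci. 63 (2001) 253–267.

[13] J.E. Olson, A combinatorial problem on finite abelian groups I, J. Number Theory 1 (1969) 8–10.

[14] J. Paat, R. Weismantel and S. Weltge, Distances between optimal solutions of mixed-integer programs, Math. Programming 179 (2020) 455–468.

[15] G. Ruhe, Complexity results for multicriterial and parametric network flows using a pathological graph of Zadeh, Z. Oper. Res. 32 (1988) 9–27.

[16] M. Telgarsky, Benefits of depth in neural networks, in: Proc. 29th Conf. Learning Theory (2016) 1517–1539.
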